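\documentclass[preprint]{imsart}

\RequirePackage{amsthm,amsmath,amsfonts,amssymb}
\RequirePackage[numbers]{natbib}
\RequirePackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\startlocaldefs
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PK}{\mathrm{PK}}
\newcommand{\PD}{\mathrm{PD}}
\endlocaldefs

\begin{document}

\begin{frontmatter}
\title{Posterior distributions in composition form beyond Gibbs-type priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Posteriors in composition form}

\begin{abstract}
James showed that the posterior of a Gibbs-type prior is the composition of a random distribution function with a finite-dimensional update of the base measure, and presented this description as particular to the Gibbs class. We determine how far it extends. For a subordinator with Laplace exponent $\psi$, the associated Poisson--Kingman priors all have posteriors in composition form if and only if $\psi'\circ\psi^{-1}$ is completely monotone. This condition defines an infinite-dimensional family of L\'evy measures. For each of them we give the posterior explicitly, for an arbitrary base measure, with the theorems of Ferguson and of James as the gamma and stable cases. Necessity holds in a strong sense: it follows from one observation under the normalized subordinator, with no assumption on the law of the two factors. For general species sampling priors we prove that the composition form is unique, and we characterize its existence by moment conditions. Several examples, both positive and negative, are worked out.
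\end{abstract}

\begin{keyword}[class=AMS]
\kwd[Primary ]{60G57, 60G09}
\kwd[; secondary ]{62F15, 60G51}
\end{keyword}

\begin{keyword}
\kwd{Posterior distributions, Gibbs-type priors, Poisson--Kingman distributions, normalized random measures, complete monotonicity}
\end{keyword}
\end{frontmatter}

\section{Introduction}
Let $X_1,\ldots,X_n$ be a sample from an unknown probability measure $P$ on a Polish space $\Xi$, with distinct values $\tilde X_1,\ldots,\tilde X_k$ of multiplicities $n_1,\ldots,n_k$. Ferguson's Dirichlet process~\cite{Ferg73} owes much of its usefulness as a prior for $P$ to the way the sample enters the posterior. The prior and the posterior are built from the same gamma subordinator, and only the base measure changes, from $\theta H$ to $\theta H+\sum_j n_j\delta_{\tilde X_j}$. No other normalized subordinator is conjugate in this exact sense~\cite{JLP06}. For other priors the posterior is usually given in additive form, as a weighted sum of point masses at the $\tilde X_j$ and a separate random measure for the unseen species. That form is available for all normalized random measures with independent increments and all Poisson--Kingman priors~\cite{James2002,JLP09,Pit96,Pit03}.

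James~\cite{James23} studied the Gibbs-type priors~\cite{Deblasi,Gnedin06} of index $0<\alpha<1$, with non-atomic base measure and absolutely continuous mixing distribution, and gave two descriptions of the posterior. The first is additive. The second, \cite[Theorem 3.2]{James23}, is
\begin{equation}\label{james}
\hat P_{\alpha,n}\circ\Big(\beta H+(1-\beta)\sum_{j=1}^k d_j\delta_{\tilde X_j}\Big),
\end{equation}
where $(d_j)$ is a Dirichlet vector independent of $(\beta,\hat P_{\alpha,n})$ and, given $\beta$, the factor $\hat P_{\alpha,n}$ is again of Gibbs type. We call this a \emph{composition form}. As in Ferguson's theorem, the observed values are absorbed in the base measure. For the Pitman--Yor process, \eqref{james} goes back to~\cite{JamesPG} and rests on \cite[Proposition 21]{PY97}. For $n=1$ it expresses the coagulation--fragmentation duality of Dong, Goldschmidt and Martin~\cite{DGM}, which was developed for other stable mixtures in~\cite{HJL,James2010}. These derivations use the beta--gamma--stable algebra, and in~\cite{James23} the form \eqref{james} is regarded as special to Gibbs-type priors.

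The aim of this paper is to find out which priors have posteriors in composition form. For a subordinator with Laplace exponent $\psi$, the answer depends on the function
\begin{equation}\label{defg}
g=\psi'\circ\psi^{-1}.
\end{equation}
If $g$ is completely monotone, every Poisson--Kingman prior built from the subordinator has an explicit posterior in composition form (Theorem~\ref{thm:post}). The choice $g(u)=\theta e^{-u/\theta}$ gives Ferguson's theorem, and $g(u)=\alpha u^{1-1/\alpha}$ gives \eqref{james}. Every other non-zero completely monotone function vanishing at infinity also occurs.

If $g$ is not completely monotone, the normalized subordinator has no composition form even after one observation, whatever joint law is allowed for the two factors (Theorem~\ref{thm:sharp}). This is the harder direction. The outer factor is not assumed to come from a subordinator, and the total mass need not be recoverable from $P$. For arbitrary species sampling priors with infinitely many atoms we show that a composition form is unique, and we give a criterion for its existence (Theorem~\ref{thm:general}). Among Poisson--Kingman priors, what singles out the Gibbs class is the independence of $(d_j)$ and $\beta$ in \eqref{james} (Proposition~\ref{prop:indep}).

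Within the Gibbs class we also remove both restrictions in \cite[Theorem 3.2]{James23}. The mixing distribution may be singular, which admits the extreme laws $\PD(\alpha|t)$, and $H$ may have atoms (Proposition~\ref{prop:gibbs}). Base measures with atoms have been treated through latent partitions in~\cite{BL,Canale}.

\subsection{Outline}
Section~2 defines the composition form, recalls Poisson--Kingman priors and describes the subordinators for which $g$ is completely monotone. Section~3 states the three theorems and then proves them. Section~4 treats Gibbs-type priors, some new classes, and priors for which no composition form exists.

\section{Species sampling, Poisson--Kingman priors and composition}
Let $\mathcal S$ be the set of infinite, non-increasing, summable sequences $q=(q_i)$ of strictly positive numbers, and put $|q|=\sum_iq_i$. We identify such a sequence with the multiset of its terms. For a probability measure $G$ on $\Xi$ write
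\[
q\circ G=\sum_{i=1}^\infty q_i\delta_{U_i},
\]
where, given $(q,G)$, the $U_i$ are iid from $G$. On the real line this has the law of the composition of the distribution function of $G$ with the random distribution function on $[0,1]$ that has jumps $q_i$ at iid uniform locations. So the notation agrees with \eqref{james}. A \emph{species sampling prior} will mean the law of $P=p\circ H$, where $H$ is fixed and $p\in\mathcal S$ is random with $|p|=1$.

We say that the posterior has \emph{composition form} if it is the law of
\begin{equation}\label{comp}
q\circ G,\qquad G=\frac1A\Big(H+\sum_{j=1}^kL_j\delta_{\tilde X_j}\Big),\qquad A=1+\sum_{j=1}^kL_j,
\end{equation}
for some random pair $(L,q)\in(0,\infty)^k\times\mathcal S$ with $|q|=1$. The joint law of $(L,q)$ is arbitrary and may depend on the sample. In the notation of \eqref{james}, $\beta=1/A$ and $d_j=L_j/(A-1)$.

Suppose that $H$ is non-atomic. Then the posterior is the law of
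\begin{equation}\label{additive}
\sum_{j=1}^kJ_j\delta_{\tilde X_j}+\eta\circ H,
\end{equation}
where $J_j>0$, $\eta\in\mathcal S$, and the law of $(J_1,\ldots,J_k,\eta)$ depends only on $n_1,\ldots,n_k$; see~\cite{Pit96}. For $n=1$, $J_1$ is a size-biased pick from $p$ and $\eta$ consists of the other terms. Given $(L,q)$, colour the terms of $q$ independently with colours $0,1,\ldots,k$, with probabilities proportional to $1,L_1,\ldots,L_k$. Then \eqref{comp} is the posterior exactly when the sums of the terms of colours $1,\ldots,k$, together with the sequence of terms of colour $0$, have the law of $(J_1,\ldots,J_k,\eta)$. Since $\eta$ is infinite and all $J_j>0$, nothing would be gained by allowing finite sequences $q$ or zero weights in $G$.

\subsection{Poisson--Kingman priors}
Let $\rho$ be a measure on $(0,\infty)$ with infinite mass and $\int(1\wedge x)\rho(dx)<\infty$. Let $(T_a:a\ge0)$ be the driftless subordinator with L\'evy measure $\rho$, so that
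\[
\E[e^{-\lambda T_a}]=e^{-a\psi(\lambda)},\qquad \psi(\lambda)=\int_0^\infty(1-e^{-\lambda x})\rho(dx).
\]
The function $\psi$ is an increasing bijection of $(0,\infty)$. Hence $g$ in \eqref{defg} is positive and continuous on $(0,\infty)$, and it decreases to $0$.

Let $h:(0,\infty)\to[0,\infty)$ satisfy $\E[h(T_1)]=1$. Following~\cite{Kingman75,Pit03}, let $\PK(\rho,h)$ be the law of the ranked jumps of $(T_a:a\le1)$ divided by $T_1$, under the measure $h(T_1)\,d\Prob$. If $p\sim\PK(\rho,h)$ we write $p\circ H\sim\PK(\rho,h,H)$. The case $h=1$ is the normalized subordinator, or homogeneous normalized random measure~\cite{RLP}. The case $\psi(\lambda)=\lambda^\alpha$ gives the priors of~\cite{James23}. We shall use
\begin{equation}\label{Vn}
V_n(a)=\E[h(T_a)T_a^{-n}],\qquad h_{n,a}(t)=\frac{t^{-n}h(t)}{V_n(a)},
\end{equation}
the latter when $0<V_n(a)<\infty$.

\subsection{Subordinators with completely monotone $g$}
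Write $\hat m(u)=\int e^{-u\ell}m(d\ell)$ for the Laplace transform of a measure $m$. We use the standard properties of completely monotone and Bernstein functions~\cite{SSV}.

\begin{prop}\label{prop:m}
The function $g$ is completely monotone if and only if there is a measure $m$ on $(0,\infty)$ such that
\begin{equation}\label{key}
x\rho(dx)=\int_0^\infty\Prob(T_\ell\in dx)\,m(d\ell),
\end{equation}
and then $g=\hat m$. Every non-zero measure $m$ on $(0,\infty)$ with $\hat m(u)<\infty$ for all $u>0$ arises in this way from exactly one $\rho$.
\end{prop}

\begin{proof}
The Laplace transform of \eqref{key} is $\psi'=\hat m\circ\psi$. The first claim is therefore Bernstein's theorem. The representing measure has no atom at $0$ because $g(\infty)=0$.

Given $m$, the equation $\psi'=\hat m\circ\psi$ with $\psi(0+)=0$ forces $\psi$ to be the inverse of $u\mapsto\int_0^udv/\hat m(v)$. This map is a bijection of $(0,\infty)$, since $1/\hat m$ is positive and increasing. Now, if a positive function $y$ solves $y'=\phi(y)$ with $\phi$ completely monotone, then
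\begin{equation}\label{ode}
(-1)^{r-1}y^{(r)}=\phi_r(y),\qquad \phi_1=\phi,\quad\phi_{r+1}=-\phi\,\phi_r'.
\end{equation}
Each $\phi_r$ is completely monotone by induction, so $y$ is a Bernstein function. Thus $\psi$ is a Bernstein function. It has no killing term, no drift and an infinite L\'evy measure, because $\psi(0+)=0$, $\psi'(\infty)=\hat m(\infty)=0$ and $\psi(\infty)=\infty$.
\end{proof}

\begin{rem}
In the stable case, \eqref{key} underlies the fractional integral identities of Ho, James and Lau~\cite{HJL}. The autonomous equation $y'=\phi(y)$ is familiar from the enumeration of increasing trees~\cite{BFS}.
\end{rem}

For $a\ge0$ define measures on $(0,\infty)$ by
\begin{equation}\label{mr}
m^{(a)}_1=m,\qquad m^{(a)}_{r+1}=\big((a+\ell)\,m^{(a)}_r(d\ell)\big)*m.
\end{equation}
Equivalently, $m_r^{(a)}$ is the image of $\prod_{i=1}^{r-1}(a+\ell_1+\cdots+\ell_i)\,m(d\ell_1)\cdots m(d\ell_r)$ under the map $(\ell_i)\mapsto\ell_1+\cdots+\ell_r$.

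\section{Posterior distributions in composition form}
Statements about the posterior hold for almost every sample under its marginal law.

\subsection{A description of the posterior distribution for $P\sim\PK(\rho,h,H)$}

\begin{thm}\label{thm:post}
Suppose that $g=\hat m$ is completely monotone. Let $H$ be any probability measure on $\Xi$, let $P\sim\PK(\rho,h,H)$, and put $a_j=H(\{\tilde X_j\})$. Then the posterior distribution of $P$ given $X_1,\ldots,X_n$ has the composition form \eqref{comp}, with the following components.
\begin{enumerate}
\item The law of $(L_1,\ldots,L_k)$ is proportional to
\begin{equation}\label{lawL}
V_n\Big(1+\sum_{j=1}^kL_j\Big)\prod_{j=1}^km^{(a_j)}_{n_j}(dL_j).
\end{equation}
\item Given $(L_1,\ldots,L_k)$, the sequence $q$ has law $\PK(A\rho,h_{n,A})$.
\end{enumerate}
That is, the posterior is the mixture of the laws $\PK(A\rho,h_{n,A},G)$ over \eqref{lawL}.
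\end{thm}

In particular, mixtures of Poisson--Kingman priors whose L\'evy measures are multiples of $\rho$ form a class that is closed under sampling. For the gamma subordinator these are Antoniak's mixtures of Dirichlet processes~\cite{Antoniak}.

\subsection{The exact range of the description}
Put $\bar\rho(x)=\rho((x,\infty))$.

\begin{thm}\label{thm:sharp}
Let $H$ be non-atomic. For every $\rho$ the following are equivalent.
\begin{enumerate}
\item[(a)] $g=\psi'\circ\psi^{-1}$ is completely monotone.
\item[(b)] For every $h$ and every $n$, the posterior of $\PK(\rho,h,H)$ has composition form.
\item[(c)] The posterior of $\PK(\rho,1,H)$ given one observation has composition form.
\end{enumerate}
If $\bar\rho$ is not slowly varying at $0$, they are also equivalent to:
\begin{enumerate}
\item[(d)] For some strictly positive $h$, the posterior of $\PK(\rho,h,H)$ given one observation has composition form.
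\end{enumerate}
\end{thm}

The assumption for (d) holds throughout the power law range, where $\bar\rho$ is regularly varying at $0$ with non-zero index. We do not know whether (d) implies (a) without it.

\subsection{General species sampling priors}
A sequence $(c_r)_{r\ge0}$ is completely monotone if $\sum_{i=0}^s(-1)^i\binom si c_{r+i}\ge0$ for all $r,s\ge0$. By Hausdorff's theorem, this holds if and only if it is the moment sequence of a finite measure on $[0,1]$, which is then unique.

\begin{thm}\label{thm:general}
Let $P=p\circ H$ have any species sampling prior, with $H$ non-atomic. Let $(\tilde P_i)$ be the size-biased permutation of $p$, and put $R_r=1-\tilde P_1-\cdots-\tilde P_r$.
\begin{enumerate}
\item For any sample, there is at most one law of $(L,q)$ for which \eqref{comp} is the posterior.
\item The posterior given one observation has composition form if and only if, for every $j\ge0$, the sequence
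\[
\E[R_{j+r}\mid\tilde P_1,\ldots,\tilde P_j],\qquad r=0,1,2,\ldots,
\]
is almost surely completely monotone. In that case $\E[\beta^r]=\E[R_r]$ for all $r$.
\end{enumerate}
\end{thm}

Remark~\ref{rem:allk} extends the criterion to arbitrary samples. By the first part, when $H$ is non-atomic the representations in Theorem~\ref{thm:post} and in \eqref{james} are the only ones of their kind.

\subsection{Proof of Theorem~\ref{thm:post}}
\begin{proof}
For a finite non-zero measure $M$ on $\Xi$ let $\xi_M=\sum_ix_i\delta_{z_i}$, where $(x_i,z_i)$ are the points of a Poisson process with intensity $\rho\otimes M$. For measurable $F\ge0$, the Mecke formula \cite[Theorem 4.1]{LP} gives
\[
\E\int F(z,\xi_M)\,\xi_M(dz)=\int M(dz)\int x\rho(dx)\,\E[F(z,\xi_M+x\delta_z)].
\]
If $T_\ell$ is independent of $\xi_M$, then $\xi_M+T_\ell\delta_z$ has the law of $\xi_{M+\ell\delta_z}$, by superposition. So \eqref{key} yields
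\begin{equation}\label{onestep}
\E\int F(z,\xi_M)\,\xi_M(dz)=\int M(dz)\int m(d\ell)\,\E[F(z,\xi_{M+\ell\delta_z})].
\end{equation}
Since $M$ may have atoms, \eqref{onestep} can be iterated. Put $M_0=H$ and $M_i=M_{i-1}+\ell_i\delta_{z_i}$. With $\mathbf z=(z_1,\ldots,z_n)$ we obtain
\begin{equation}\label{nstep}
\E\int F(\mathbf z,\xi_H)\prod_{i=1}^n\xi_H(dz_i)
=\int\prod_{i=1}^nm(d\ell_i)\int\prod_{i=1}^nM_{i-1}(dz_i)\,\E[F(\mathbf z,\xi_{M_n})].
\end{equation}
Take $F(\mathbf z,\xi)=h(t)t^{-n}\Omega(\mathbf z,\xi/t)$, where $t=\xi(\Xi)$ and $\Omega\ge0$. The left side is then $\E[\Omega(X_1,\ldots,X_n,P)]$. On the right, let $A=M_n(\Xi)$ and $G=M_n/A$. The sizes $x_i$ in $\xi_{M_n}$ form a Poisson process with intensity $A\rho$, and their locations are iid from $G$. Hence
\begin{equation}\label{inner}
\E[F(\mathbf z,\xi_{M_n})]=V_n(A)\,\E[\Omega(\mathbf z,q\circ G)],\qquad q\sim\PK(A\rho,h_{n,A}).
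\end{equation}
The choice $\Omega=1$ shows that $V_n(A)<\infty$ almost everywhere, and the set where $V_n(A)=0$ contributes nothing.

It remains to condition on $\mathbf z$. Let $D_i$ be the set $\{z_1,\ldots,z_{i-1}\}$, and put
\[
H_i(dz)=\mathbb I_{\{z\notin D_i\}}H(dz)+\sum_{y\in D_i}\delta_y(dz).
\]
The finite measure $\prod_iH_i(dz_i)$ does not involve $(\ell_i)$. The density of $M_{i-1}$ with respect to $H_i$ is $1$ off $D_i$. At $y\in D_i$ it is $H(\{y\})+\sum_{r<i:\,z_r=y}\ell_r$. Let $L_j$ be the sum of the $\ell_i$ over those $i$ for which $z_i$ is the $j$th distinct value. Both $A$ and $G$ depend on $(\ell_i)$ only through $(L_j)$. By \eqref{mr}, the product of these densities times $\prod_im(d\ell_i)$ has image $\prod_jm^{(a_j)}_{n_j}(dL_j)$. Bayes' formula applied to \eqref{nstep} and \eqref{inner} now gives both assertions.
\end{proof}

\begin{rem}
The measures $M_i$ are the successive contents of a randomly reinforced Blackwell--MacQueen urn, as in~\cite{BCL}. A related use of random weights, for preferential attachment trees, is due to S\'enizergues~\cite{Sen}.
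\end{rem}

\subsection{Proof of Theorem~\ref{thm:general}}
Let $(Z,\beta,q)$ be random, with $Z$ in a standard Borel space, $0<\beta<1$ and $q\in\mathcal S$. Given these variables, keep each term of $q$ independently with probability $\beta$. Let $\eta$ be the sequence of kept terms and $J$ the sum of the others. We say that $(Z,J,\eta)$ is obtained from $(Z,\beta,q)$ by \emph{merging}. The proof consists in inverting this operation.

For any $J>0$ and $\eta\in\mathcal S$, put $\tau=J+|\eta|$ and arrange $J$ and the terms of $\eta$ in size-biased order. This can be done by giving each of them an independent exponential clock whose rate is its size. Let $Y_1,\ldots,Y_N$ be the terms that precede $J$, and let $\pi_r(J,\eta)$ be the probability that $N=r$. Note that $\pi_r$ is unchanged when $J$ and $\eta$ are scaled by the same factor.

We use the following theorem of Pitman \cite[Theorem 4]{PitISBP}. Let $y_1,y_2,\ldots$ be positive random variables with $\sum_iy_i\le1$. Suppose that for each $j$ the measure $\prod_{i<j}(1-y_1-\cdots-y_i)\,\Prob(dy_1,\ldots,dy_j)$ is symmetric. Then $\sum_iy_i=1$ almost surely, and $(y_i)$ has the same law as its size-biased permutation.

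\begin{lem}\label{lem:merge}
Let $(Z,J,\eta)$ be random, with $J>0$, $\eta\in\mathcal S$ and $\tau\le1$. Its law is obtained by merging if and only if, for all $j\ge0$ and all Borel sets $B$, the sequence
\begin{equation}\label{cmtest}
\Prob\big((Z,\tau,Y_1,\ldots,Y_j)\in B,\ N\ge j+r\big),\qquad r=0,1,2,\ldots,
\end{equation}
is completely monotone. The law of $(Z,\beta,q)$ is then unique. If $(\tilde q_i)$ is the size-biased permutation of $q$, then \eqref{cmtest} equals
\begin{equation}\label{inversion}
\E\big[\beta^{j+r};\ (Z,|q|,\tilde q_1,\ldots,\tilde q_j)\in B\big].
\end{equation}
\end{lem}

\begin{proof}
Suppose that $(Z,J,\eta)$ is obtained by merging, and put exponential clocks on the terms of $q$. The first ring among the merged terms is exponential with rate $J$, so these clocks also produce a size-biased order of $J$ and $\eta$. The event $N\ge s$ occurs exactly when $\tilde q_1,\ldots,\tilde q_s$ are all kept, and then $Y_i=\tilde q_i$ for $i\le s$. Given $(Z,\beta,q)$ and the clocks, this event has probability $\beta^s$. This proves \eqref{inversion} and complete monotonicity. Since $\beta>0$, the moments \eqref{inversion} determine the law of $(Z,\beta,\tilde q_1,\ldots,\tilde q_j)$ for every $j$, and therefore the law of $(Z,\beta,q)$.

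Conversely, suppose that \eqref{cmtest} is the moment sequence of a measure $K_j(B,db)$ on $[0,1]$. By uniqueness in Hausdorff's theorem, $K_j$ is countably additive in $B$. A positive bimeasure on standard Borel spaces extends to a measure, so we regard $K_j$ as a measure in the variables $(z,\tau,y_1,\ldots,y_j,b)$. Comparing moments shows that integrating $y_{j+1}$ out of $K_{j+1}$ gives $bK_j$. The restrictions of $b^{-j}K_j$ to $\{b>0\}$ are thus consistent. They define a measure $\Theta$, of mass at most one, in the variables $(z,\tau,b,y_1,y_2,\ldots)$.

Put $u_j=\prod_{i=1}^j(\tau-y_1-\cdots-y_{i-1})$. By the definition of size-biased order, for $F=F(z,\tau,y_1,\ldots,y_j)\ge0$,
\begin{equation}\label{factorial}
\int b^ru_jF\,dK_j=\E\sum_{\mathbf i}\eta_{i_1}\cdots\eta_{i_j}\,F(Z,\tau,\eta_{i_1},\ldots,\eta_{i_j})\sum_{s\ge r}\pi_s(J,\eta\setminus\mathbf i).
\end{equation}
Here $\mathbf i=(i_1,\ldots,i_j)$ runs over tuples of distinct indices, and $\eta\setminus\mathbf i$ is $\eta$ with those terms removed. It follows that $u_jK_j$ is symmetric in $y_1,\ldots,y_j$. Apply Pitman's theorem to $(y_i/\tau)$, conditionally on $(z,\tau,b)$. It shows that, under $\Theta$, the sequence $(y_i)$ has sum $\tau$ and is a size-biased permutation of its ranked version $q$.

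Keep each term of $q$ with probability $b$, and call the result $\eta'$. For $j\ge1$, the $j$th factorial moment measure of $\eta'$, taken jointly with $(z,\tau)$, is the marginal of $u_j(y_1\cdots y_j)^{-1}K_j$. By \eqref{factorial} with $r=0$, it equals that of $\eta$. Add to $\Theta$ the part of $K_0$ on $\{b=0\}$, and let $\eta'$ be empty there. Then $(z,\tau)$ has the law of $(Z,\tau)$, and the factorial moment measures are unchanged. These measures determine the law, because at most $1/\epsilon$ terms exceed $\epsilon$. So $(z,\tau,\eta')$ has the law of $(Z,\tau,\eta)$. Finally, $0<|\eta|<\tau$ forces $0<b<1$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Suppose that \eqref{comp} is the posterior, and colour $q$ as in Section~2. Let $\eta^{(j)}$ consist of the terms of colour at most $j$, let $J_j$ be the sum of the terms of colour $j$, and put
\[
\Delta_j=(L_1,\ldots,L_j,J_{j+1},\ldots,J_k,\eta^{(j)}),\qquad
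\beta_j=\frac{1+L_1+\cdots+L_{j-1}}{1+L_1+\cdots+L_j}.
\]
The law of $\Delta_0$ is given by \eqref{additive}, and $\Delta_k=(L,q)$. Let $Z_j=(L_1,\ldots,L_{j-1},J_{j+1},\ldots,J_k)$. Given $\Delta_j$, the terms of $\eta^{(j)}$ have colour less than $j$ independently with probability $\beta_j$. So $\Delta_{j-1}=(Z_j,J_j,\eta^{(j-1)})$ is obtained by merging from $(Z_j,\beta_j,\eta^{(j)})$, which is in bijection with $\Delta_j$. By Lemma~\ref{lem:merge}, the law of $\Delta_{j-1}$ determines that of $\Delta_j$. This proves the first part.

For $n=1$, the mass $J_1$ is a size-biased pick from $p$, and $(\tilde P_i)$ may be taken to be a conditionally independent size-biased order of $p$. Then $\Prob(N\ge s\mid(\tilde P_i))=R_s$, and $Y_i=\tilde P_i$ for $i\le N$. Thus \eqref{cmtest} becomes $\E[R_{j+r};(\tilde P_1,\ldots,\tilde P_j)\in B]$, and the second part follows from the lemma.
\end{proof}

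\begin{rem}\label{rem:allk}
The same argument decides existence for any sample. Start from the law of $\Delta_0$. For $j=1,\ldots,k$, test \eqref{cmtest} for $(Z_j,J_j,\eta^{(j-1)})$, and use \eqref{inversion} to obtain the law of $\Delta_j$. A composition form exists if and only if all $k$ tests succeed. Necessity was shown above. For sufficiency, the $k$ successive mergings lead from $\Delta_k=(L,q)$ back to $\Delta_0$. They put each term of $q$ into $J_j$ independently with probability $(1-\beta_j)\prod_{i>j}\beta_i=L_j/A$.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:sharp}}
A composition form makes $N$ a mixture of geometric variables, while the subordinator makes it a mixed Poisson variable. Comparing the two shows that certain averages of shifts of $g$ are completely monotone. The next lemma removes the averaging.

\begin{lem}\label{lem:average}
Let $g:(0,\infty)\to(0,\infty)$ be continuous and non-increasing. Suppose that for each $c\in(0,1]$ there is a probability measure $\mu_c$ on $[0,\infty)$ such that $\mu_c\ll\mu_1$ and
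\begin{equation}\label{average}
\int_0^\infty ce^{-cv}\,\frac{g(v+w)}{g(v)}\,dv=\hat\mu_c(w),\qquad w\ge0.
\end{equation}
Then $g$ is completely monotone.
\end{lem}

\begin{proof}
Let $b$ be the least point of the support of $\mu_1$. Then $\hat\mu_c(w)\le e^{-bw}$ for all $c$, and $w^{-1}\log\hat\mu_1(w)\to-b$ as $w\to\infty$. We first show that
\begin{equation}\label{Dfinite}
D(s):=\int_0^\infty\frac{e^{-sv}}{g(v)}\,dv<\infty\qquad\text{for }s>b.
\end{equation}
Fix $\delta\in(0,1)$, and split the integral \eqref{average} for $c=1$ at $v=\delta w$. On the first part use the monotonicity of $g$. On the second use $e^{-v}\le e^{-\delta w/2}e^{-v/2}$. This gives
\[
\hat\mu_1(w)\le\frac{g(w)}{g(\delta w)}+2e^{-\delta w/2}\hat\mu_{1/2}(w)\le\frac{g(w)}{g(\delta w)}+2e^{-(b+\delta/2)w}.
\]
The last term is $o(\hat\mu_1(w))$. Hence there is $w_0>0$ such that $g(w)\ge e^{-(b+\delta)w}g(\delta w)$ for $w\ge w_0$. Iterating until the argument falls below $w_0$, we get
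\[
g(w)\ge g(w_0)\exp\Big(-\frac{b+\delta}{1-\delta}\,w\Big),\qquad w>0.
\]
As $\delta$ is arbitrary, \eqref{Dfinite} follows.

Next evaluate
\[
\int_0^\infty\!\!\int_0^\infty ce^{-cv-v'}\,\frac{g(v+v'+w)}{g(v)g(v')}\,dv\,dv'
\]
in two ways, applying \eqref{average} first to the integral in $v'$ or first to the integral in $v$. By Tonelli's theorem,
\[
\int e^{-w\ell}\,cD(c+\ell)\,\mu_1(d\ell)=\int e^{-w\ell}D(1+\ell)\,\mu_c(d\ell),\qquad w\ge0.
\]
Both sides are finite by \eqref{Dfinite}. Uniqueness of Laplace transforms gives $\mu_c(d\ell)=cD(c+\ell)\,m(d\ell)$, where $m(d\ell)=\mu_1(d\ell)/D(1+\ell)$ does not depend on $c$. Since $\mu_c$ has mass one,
\[
\frac1c=\int D(c+\ell)\,m(d\ell)=\int_0^\infty e^{-cv}\,\frac{\hat m(v)}{g(v)}\,dv,\qquad 0<c\le1.
\]
Hence $\hat m=g$ almost everywhere. Being monotone, $\hat m$ is then finite on $(0,\infty)$. It is therefore continuous, and $\hat m=g$ everywhere.
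\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Theorem~\ref{thm:post} shows that (a) implies (b), and (b) contains (c) and (d). Let $\zeta\in\mathcal S$ be the ranked points of a Poisson process with intensity $\rho$. By the Mecke formula, the pair $(J,\eta)$ in \eqref{additive} for $n=1$ has the law of
\begin{equation}\label{palm}
(x/t,\zeta/t),\quad t=x+|\zeta|,\qquad\text{under}\quad t^{-1}h(t)\,x\rho(dx)\,\Prob(d\zeta).
\end{equation}

\emph{(c) implies (a).} Let $h=1$, and suppose that $(J,\eta)$ is obtained by merging from $(\beta,q)$, where $\beta=1/(1+L)$. For $j\ge0$ and positive $y_1,\ldots,y_j$ with sum less than $1$, put
\[
\Phi_j(y_1,\ldots,y_j)=\int_0^\infty e^{-s}\prod_{i=1}^j(e^{sy_i}-1)\,ds,
\]
so that $\Phi_0=1$. With $\mathbf i$ as in \eqref{factorial}, we compute in two ways the quantity
\[
I_{j,r}=\E\sum_{\mathbf i}\Phi_j(\eta_{i_1},\ldots,\eta_{i_j})\,\pi_r(J,\eta\setminus\mathbf i).
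\]

First use the composition form. Given $(\beta,q)$, any $j$ specified terms of $q$ are all kept with probability $\beta^j$, and the other terms are kept or merged independently of them. By \eqref{inversion}, applied to those other terms, the number of kept ones that precede $J$ is geometric. So
\begin{equation}\label{first}
I_{j,r}=\E[W_j\,\beta^r(1-\beta)],\qquad W_j=\beta^j\sum_{\mathbf i}\Phi_j(q_{i_1},\ldots,q_{i_j}),\quad W_0=1.
\end{equation}

Now use \eqref{palm}. We have
\[
t^{-1}\Phi_j(x_1/t,\ldots,x_j/t)=\int_0^\infty e^{-u(t-x_1-\cdots-x_j)}\prod_{i=1}^j(1-e^{-ux_i})\,du.
\]
The multivariate Mecke formula \cite[Theorem 4.4]{LP} and the scale invariance of $\pi_r$ give
\begin{align}
I_{j,r}&=\int_0^\infty\psi(u)^j\int xe^{-ux}\,\E\big[e^{-u|\zeta|}\pi_r(x,\zeta)\big]\,\rho(dx)\,du\notag\\
&=\int_0^\infty\psi(u)^je^{-\psi(u)}\psi'(u)\,\E[\pi_r(x_u,\zeta_u)]\,du.\label{second}
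\end{align}
Here $x_u$ has law $xe^{-ux}\rho(dx)/\psi'(u)$, and $\zeta_u$ is an independent Poisson process with intensity $e^{-ux}\rho(dx)$. The clock $S$ of $x_u$ satisfies $\Prob(S>s)=\psi'(u+s)/\psi'(u)$. Given $S$, the number of terms of $\zeta_u$ that ring earlier is Poisson with mean $\psi(u+S)-\psi(u)$. With $v=\psi(u)$, this mean exceeds $w$ with probability $g(v+w)/g(v)$. Write $Q_v(r)$ for the resulting mixed Poisson probabilities. Then \eqref{second} reads
\[
I_{j,r}=\int_0^\infty v^je^{-v}Q_v(r)\,dv.
\]

Fix $c\in(0,1]$. Multiply this identity and \eqref{first} by $c(1-c)^j/j!$, and sum over $j$. With $W^{(c)}=c\sum_j(1-c)^jW_j/j!$ we obtain
\begin{equation}\label{compare}
\int_0^\infty ce^{-cv}Q_v(r)\,dv=\E[W^{(c)}\beta^r(1-\beta)],\qquad r\ge0.
\end{equation}
Summing over $r$ gives $\E[W^{(c)}]=1$. So $\mu_c(d\ell)=\E[W^{(c)};L\in d\ell]$ is a probability measure. It is absolutely continuous with respect to $\mu_1$, which is the law of $L$.

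The geometric law $\beta^r(1-\beta)$ is mixed Poisson, with a mean that exceeds $w$ with probability $e^{-Lw}$. Thus both sides of \eqref{compare} are mixed Poisson laws. The generating function of such a law determines the Laplace transform of its mixing distribution, so the two mixing distributions agree. Equating their tails gives \eqref{average}, and Lemma~\ref{lem:average} gives (a).

\emph{(d) implies (c) when $\bar\rho$ is not slowly varying.} For each $\eta\in\mathcal S$ there is at most one $t>0$ such that
\begin{equation}\label{scale}
\#\{i:\eta_i>\epsilon\}/\bar\rho(t\epsilon)\to1\qquad\text{as }\epsilon\downarrow0.
\end{equation}
Indeed, two such values would give $\bar\rho(a\epsilon)/\bar\rho(\epsilon)\to1$ for some $a>1$. This would extend to all integer powers of $a$, and by monotonicity to all $a>0$, which is slow variation. Let $\vartheta(\eta)$ be this $t$ if it exists, and $1$ otherwise. The set of pairs $(\eta,t)$ satisfying \eqref{scale} is Borel with at most one point in each section, so $\vartheta$ is Borel. Since $\bar\rho(0+)=\infty$, the value of $\vartheta$ does not change when finitely many terms are added or removed.

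By the strong law for the Poisson process, $\vartheta(\zeta/t)=t$ almost everywhere in \eqref{palm}. Consequently the law of $(J,\eta)$ for the prior $\PK(\rho,1,H)$ has density $1/h(\vartheta(\eta))$ with respect to its law for $\PK(\rho,h,H)$. Suppose that the latter is obtained by merging from $(\beta,q)$. Given $(\beta,q)$, the variable $\vartheta(\eta)$ is a tail function of the independent decisions to keep or merge. By Kolmogorov's zero--one law it is almost surely equal to a function $\vartheta'(\beta,q)$. Multiply the law of $(\beta,q)$ by $1/h(\vartheta'(\beta,q))$. This leaves the merging kernel unchanged, so it gives a composition form for $h=1$.
\end{proof}

\section{Examples}
We first return to Gibbs-type priors. We then give classes to which Theorem~\ref{thm:post} newly applies, and classes that Theorem~\ref{thm:sharp} excludes.

\subsection{Dirichlet and Gibbs-type priors}
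For $\psi(\lambda)=\theta\log(1+\lambda)$ we have $g(u)=\theta e^{-u/\theta}$ and $m=\theta\delta_{1/\theta}$. Hence $L_j=n_j/\theta$, and $A\rho$ is the gamma L\'evy measure with parameter $\theta+n$. The normalized jumps of a gamma process are independent of their sum, so $h_{n,A}$ has no effect. Theorem~\ref{thm:post} is then Ferguson's theorem.

For $\psi(\lambda)=\lambda^\alpha$ we have $g(u)=\alpha u^{1-1/\alpha}$. By \eqref{mr},
\[
a\,e^{-a\psi(\lambda)}\,\hat m_r^{(a)}(\psi(\lambda))=(-d/d\lambda)^re^{-a\psi(\lambda)},
\]
and $\hat m_r^{(a)}$ is a polynomial in $a$. Fa\`a di Bruno's formula and Laplace inversion give
\begin{equation}\label{stablem}
m_r^{(a)}(d\ell)=\sum_{s=1}^rS_\alpha(r,s)\,\alpha^sa^{s-1}\,\frac{\ell^{r/\alpha-s-1}}{\Gamma(r/\alpha-s)}\,d\ell.
\end{equation}
The generalized Stirling number $S_\alpha(r,s)$ is the sum of $\prod_B\Gamma(|B|-\alpha)/\Gamma(1-\alpha)$ over the partitions of $\{1,\ldots,r\}$ into $s$ blocks $B$. When $a=0$ only the term $s=1$ remains.

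Let $f_\alpha$ be the density of $T_1$, so that $T_a$ has density $f(a,t)=a^{-1/\alpha}f_\alpha(a^{-1/\alpha}t)$. Let $\PD(\alpha|t)$ be the law of the normalized ranked jumps given $T_1=t$. By \cite[Theorem 12]{Gnedin06}, the Gibbs-type priors with infinitely many atoms are the mixtures over $\theta$ of Dirichlet processes and the priors in the next statement.

\begin{prop}\label{prop:gibbs}
Let $0<\alpha<1$ and $P=p\circ H$, where $p\sim\int\PD(\alpha|t)\nu(dt)$, and $\nu$ and $H$ are arbitrary probability measures. The posterior has the composition form \eqref{comp}, where $(L,T)$ has law proportional to
\[
\frac{f(A,t)}{t^nf_\alpha(t)}\,\nu(dt)\prod_{j=1}^km_{n_j}^{(a_j)}(dL_j)
\]
and $q\mid L,T\sim\PD(\alpha|A^{-1/\alpha}T)$. If $H$ is non-atomic, then $(d_j)\sim\mathrm{Dir}(\frac{n_1-\alpha}\alpha,\ldots,\frac{n_k-\alpha}\alpha)$ is independent of $(\beta,T,q)$, and $(\beta,T)$ has law proportional to
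\begin{equation}\label{betaT}
b^{k-1-(n-1)/\alpha}(1-b)^{n/\alpha-k-1}\,\frac{f_\alpha(b^{1/\alpha}t)}{t^nf_\alpha(t)}\,db\,\nu(dt).
\end{equation}
\end{prop}

\begin{proof}
For $M$ of mass $a$, let $\mathbb Q_{M,t}$ be $f(a,t)$ times the law of $t\,(q\circ(M/a))$, where $q\sim\PD(\alpha|a^{-1/\alpha}t)$. The law of $\xi_M$ is $\int\mathbb Q_{M,t}\,dt$. So for fixed $M$ and $F$, \eqref{onestep} gives, for almost every $t$,
\begin{equation}\label{fixedt}
\iint F(z,\xi)\,\xi(dz)\,\mathbb Q_{M,t}(d\xi)=\int M(dz)\int m(d\ell)\int F(z,\xi)\,\mathbb Q_{M+\ell\delta_z,t}(d\xi).
\end{equation}
We claim that this holds for every $t>0$.

For $F=1$ the left side is $tf(a,t)$. By \eqref{key}, the right side is $a\int_0^tf(a,t-x)\,x\rho(dx)$. Both are continuous, because $f(a,\cdot)$ extended by zero is bounded and continuous on the real line. Hence $a\int f(a+\ell,t)\,m(d\ell)=tf(a,t)$ for all $t$. By Scheff\'e's lemma, $t\mapsto f(a+\cdot,t)$ is continuous in $L^1(m)$.

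The joint densities of the first size-biased picks from $\PD(\alpha|t)$ are continuous in $t$; see~\cite{PPY92,Pit03}. As the picks sum to one, $t\mapsto\PD(\alpha|t)$ is weakly continuous for the $\ell^1$ topology. Now take $F(z,\xi)=\phi(z)\Phi(\xi(B_1),\ldots,\xi(B_r))$, with $\phi$ bounded and measurable and $\Phi$ bounded and continuous. Both sides of \eqref{fixedt} are then continuous in $t$. Such functions determine finite measures, so the claim follows.

Iterate \eqref{fixedt} as in the proof of Theorem~\ref{thm:post}, and integrate against $\nu(dt)/(t^nf_\alpha(t))$. This proves the first statement. If $H$ is non-atomic, the product of the measures \eqref{stablem} is proportional to $\prod_jL_j^{n_j/\alpha-2}dL_j$. The substitution $L_j=d_j(1-b)/b$ gives the rest.
\end{proof}

When $\nu(dt)=h(t)f_\alpha(t)dt$, the substitution $s=b^{1/\alpha}t$ turns \eqref{betaT} into
\[
b^{k-1}(1-b)^{n/\alpha-k-1}\,h(s/b^{1/\alpha})\,s^{-n}f_\alpha(s)\,db\,ds,
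\]
which recovers \cite[Theorem 3.2]{James23}. The next result identifies the part of that theorem which is special to the Gibbs class.

\begin{prop}\label{prop:indep}
Let $g$ be completely monotone, $h$ strictly positive and $H$ non-atomic. The following are equivalent.
\begin{enumerate}
\item $\PK(\rho,h,H)$ is of Gibbs type.
\item Given two distinct observations, $d_1$ and $\beta$ are independent.
\item $\rho$ is a gamma or generalized gamma L\'evy measure, the stable case included.
\end{enumerate}
\end{prop}

\begin{proof}
Assume 1. The prior has a composition form in which $d_1$ is independent of $\beta$. This follows from Proposition~\ref{prop:gibbs}, or from $d_1=1/2$ for a mixture of Dirichlet processes. By Theorem~\ref{thm:general} it is the only composition form, so 2 holds.

Assume 2. Then $L_1/(L_1+L_2)$ and $L_1+L_2$ are independent under $V_2(1+L_1+L_2)\,m(dL_1)\,m(dL_2)$. Reweighting by a positive function of the sum preserves this independence. So it also holds for two iid variables with law proportional to $e^{-\ell}m(d\ell)$. By Lukacs' theorem~\cite{Lukacs} that law is degenerate or gamma. Hence $g(u)=Ce^{-u/\theta}$ or $g(u)=C(u+b)^{-\kappa}$, where $b\ge0$ because $g$ is finite on $(0,\infty)$. Solving $\psi'=g(\psi)$ gives
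\[
\psi(\lambda)=\theta\log(1+C\lambda/\theta)\qquad\text{or}\qquad\psi(\lambda)=(b^{1/\alpha}+C\lambda/\alpha)^\alpha-b,\quad\alpha=\frac1{1+\kappa}.
\]
This is 3.

Finally, a gamma L\'evy measure gives a Dirichlet process. In the generalized gamma case, the scale and the exponential tilt can be absorbed in $h$, which leaves a stable Poisson--Kingman prior. So 3 implies 1.
\end{proof}

\subsection{First passage subordinators and sums of stable processes}
Let $\Psi$ be the Laplace exponent of a spectrally negative L\'evy process of unbounded variation that does not drift to $-\infty$. Its first passage times form a driftless subordinator with $\psi=\Psi^{-1}$; see~\cite{BKKK} for this construction. Here $g=1/\Psi'$. Since $\Psi'$ is a Bernstein function, $g$ is completely monotone, and $m$ is the potential measure of the possibly killed subordinator with exponent $\Psi'$. Theorem~\ref{thm:post} therefore covers all these subordinators.

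Next let $\psi(\lambda)=\lambda^\alpha+c\lambda^{\alpha'}$, where $c>0$, $\alpha<\alpha'\le2\alpha$ and $\alpha'<1$. This is the sum of two independent stable subordinators. Put $\gamma=\alpha'/\alpha$ and $y(u)=(\psi^{-1}(u))^\alpha$. Then $y+cy^\gamma=u$, so $y'=1/(1+c\gamma y^{\gamma-1})$. The right side is completely monotone in $y$, because $0<\gamma-1\le1$. By \eqref{ode}, $y$ is a Bernstein function. Hence
\[
g=\alpha\,y^{-(1-\alpha)/\alpha}+c\alpha'\,y^{-(1-\alpha')/\alpha}
\]
is completely monotone. For strictly positive $h$ these priors have power law behaviour and posteriors in composition form. By Proposition~\ref{prop:indep}, none of them is of Gibbs type.

\subsection{The normalized Bessel subordinator}
Let $\rho(dx)=\theta x^{-1}e^{-x}I_0(x)\,dx$, where $I_0$ is the modified Bessel function. Then $\psi(\lambda)=\theta\,\mathrm{arccosh}(1+\lambda)$, and
\[
g(u)=\frac{\theta}{\sinh(u/\theta)},\qquad m=2\theta\sum_{r=0}^\infty\delta_{(2r+1)/\theta}.
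\]
So each observation adds a random odd number of unit masses to $\theta H$, where the Dirichlet process adds exactly one. Take $h=1$. For $\theta a>n$, the substitution $\lambda=\cosh u-1$ in $\E[T_a^{-n}]=\int\lambda^{n-1}e^{-a\psi(\lambda)}d\lambda/\Gamma(n)$, followed by integration by parts, gives
\[
V_n(a)=\frac{\theta a}{n!}\int_0^\infty(\cosh u-1)^ne^{-\theta au}\,du=\frac{(2n)!}{2^nn!}\prod_{i=1}^n\frac1{\theta^2a^2-i^2}.
\]
Given $n$ distinct observations, $G$ is thus the normalization of $\theta H+\sum_j(2r_j+1)\delta_{X_j}$. The probability of $(r_1,\ldots,r_n)\in\{0,1,\ldots\}^n$ is proportional to
\[
\prod_{i=1}^n\Big(\big(\theta+n+2(r_1+\cdots+r_n)\big)^2-i^2\Big)^{-1}.
\]

\subsection{Priors without a composition form}
Let $H$ be non-atomic. The law of each $T_\ell$ has unbounded support, so \eqref{key} fails whenever $\rho$ has bounded support. By Theorem~\ref{thm:sharp}, normalized beta, stable-beta and truncated stable processes have no composition form after one observation. In the last two cases, with positive index, the same is true for every strictly positive $h$. Strict positivity cannot be dropped. If $\rho$ is the stable L\'evy measure restricted to $(0,1)$ and $h$ vanishes on $[1,\infty)$, then $\PK(\rho,h,H)$ is a Gibbs-type prior.

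Unbounded jumps are not sufficient either. Let $\rho(dx)=\theta x^{-1}(e^{-x}+e^{-2x})\,dx$, which gives the simplest generalized Dirichlet process of~\cite{RLP} other than the Dirichlet process itself. Then $e^{\psi(\lambda)/\theta}=(1+\lambda)(2+\lambda)/2$, and
\[
g(u)=\sqrt2\,\theta\,e^{-u/(2\theta)}\Big(1+\tfrac18e^{-u/\theta}\Big)^{1/2}
=\sqrt2\,\theta\sum_{r=0}^\infty\binom{1/2}{r}8^{-r}e^{-(r+1/2)u/\theta}.
\]
This is the Laplace transform of a finite signed measure whose atom for $r=2$ is negative. So $g$ is not completely monotone, and this prior has no composition form after one observation.

\end{document}
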